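# Sensory Coverage Among Locally Few Obstacles: An Approximation Scheme with a Small Range Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point robot moves among polygonal obstacles in the plane and must observe $n$ targets with a line-of-sight sensor of range $r$. The efficiency bound of Fourney, Burdick and Rimon for this problem deteriorates without limit as viewing regions become narrow or obstacle outlines become detailed. Let $\kappa$ be the largest number of obstacles that meet a disc of radius $r$. For fixed $\kappa$, fixed $\epsilon,\delta>0$, and targets in general position, we compute in polynomial time a path that observes every target at range $(1+\delta)r$ and is at most $1+\epsilon$ times as long as the optimal path for range $r$. The obstacle shapes, the total number of obstacles, and the widths and overlaps of the viewing regions are unrestricted. Unless P = NP, neither the range margin nor the bound on $\kappa$ can be dropped. Without the margin, the path problem is APX-hard even in a simple polygon. Without the bound, no constant factor is achievable with any margin.

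## I. Introduction

In sensory coverage, a robot is given a map and a list of targets, and seeks the shortest motion along which its sensor observes them all. Fourney, Burdick and Rimon [1] study this task as a model for inspecting large installations. Their most general problem has a sensor of range $r$ and polygonal obstacles that block both motion and sight. They compute in polynomial time a path satisfying

$$l(path)\le \tfrac53\Big(\big(1+8r^2/\bar\rho^2\big)\,l_{opt}+2rm\Big)+c .$$

Here $m$ counts obstacle vertices, $\pi\bar\rho^2$ is an average viewing region area, and $c$ depends on $r$ and $\bar\rho$. The coefficient of $l_{opt}$ is at least 15. One obstacle with many narrow recesses can make both the coefficient and the additive term arbitrarily large.

How close to optimal can a polynomial time planner come? The answer found here involves neither $m$ nor $\bar\rho$. It depends on whether the number $\kappa$ of obstacles within one sensor range is bounded, and on whether the sensor has a little range to spare.

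**Related work:** Without obstacles, the task is the traveling salesperson problem with equal disc neighborhoods [2], [3]. With obstacles and unlimited range, it is a relative of the watchman route problem. That problem is solvable in polynomial time in simple polygons [4] and has an $O(\log^2 m)$ approximation in polygons with holes [5]. Approximation schemes exist for quota and anchored multi-watchman versions in simple polygons [6], [7].

Nilsson and Żyliński [8] consider finitely many targets and unlimited range. Their algorithm is parameterized by the number of targets plus the number of holes, and they prove logarithmic hardness in general. Limited range was studied by Ntafos [9]. Fekete, Mitchell and Schmidt [10] obtain a constant factor for a version with scan costs when the ratio of range to shortest edge is bounded. Group Steiner methods [11] give polylogarithmic factors on general roadmaps. We know of no earlier approximation scheme for limited-range coverage among obstacles, with or without a range margin.

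Several of our tools are borrowed. Shifted grids and patching come from Arora [12]. Spanners followed by contraction come from Klein [13], [14], and the repeated improvement of a crude solution from Bateni et al. [15]. Our separators resemble the Voronoi separators of Marx and Pilipczuk [16]. Dynamic programming over boundary intervals appears in [17], [18]. The ordering argument in Lemma 4(a) is that of ABA-free hypergraphs [19].

**Paper contributions and format:** The main result, Theorem 8, assumes fixed $\kappa,\epsilon,\delta$ and targets in general position. It gives a polynomial time algorithm whose path observes all targets at range $(1+\delta)r$ and satisfies

$$l(path)\le(1+\epsilon)\,l_{opt}(r).$$

For unlimited range, this is an ordinary approximation scheme in polygons with a fixed number of holes. Theorem 9 shows that the margin is needed even when $\kappa=1$. Proposition 10 shows that a bound on $\kappa$ is needed.

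The difficulty is that a target can be visible through thin beams from many parts of the path, and the planner must decide which part serves it. We show that, along a path of length $O(r)$, constantly many extra waypoints take care of all such ambiguous targets. The other targets lie in pockets that can be ordered along a boundary. Long paths are reduced to short ones by cheap separating *fences*: a robot that travels along a fence intercepts every line of sight across it.

Section II formulates the problem. Section III treats short paths and Section IV treats arbitrary ones. Section V gives the lower bounds. The appendix proves four structural lemmas.

## II. Formulation of the Sensory Coverage Problem

The free space $F$ is a compact connected polygon with holes and has $m$ vertices. The holes and the exterior are the *obstacles*, and their boundaries are disjoint. Let $\kappa$ be the largest number of obstacles meeting a disc of radius $r$.

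The targets $T_1,\dots,T_n\in F$ are in *general position*: none lies on a line through two vertices of $F$. A point sees $t$ if the segment joining it to $t$ lies in $F$. Let $\mathrm{Vis}(t)$ be the set of such points. The *viewing region* $V_r(t)$ is the part of $\mathrm{Vis}(t)$ within distance $r$ of $t$. A set *observes $t$ at range $r$* if it meets $V_r(t)$.

**Problem #1:** Find the shortest path in $F$ that starts at $S=T_1$, observes every target at range $r$, and ends in $V_r(T_n)$.

This is the $S$-to-$T$ problem among obstacles of [1]. Its optimum is $l_{opt}=l_{opt}(r)$. We put $r'=(1+\delta)r$ with $0<\delta\le1$, write $|\cdot|$ for length, and use the real RAM model.

**Windows:** By general position, the relative boundary of $\mathrm{Vis}(t)$ in $F$ consists of disjoint segments, called *windows*, that meet $\partial F$ exactly at their ends. Near a window, the *lit* side sees $t$ and the *dark* side does not. The dark side has an angle less than $\pi$ at both ends.

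**Networks:** A *network* is a multigraph without isolated nodes whose edges, called *legs*, are polygonal paths in $F$. Distinct nodes may share a position, and legs may have length zero. A network is *anchored* at a set $N$ of terminals if every odd-degree node is a terminal and every component contains a terminal.

An anchored network $\mathcal N'$ *replaces* an anchored network $\mathcal N$ if:

1. they have the same odd nodes;
2. the terminals of each component of $\mathcal N$ lie in one component of $\mathcal N'$;
3. every component of $\mathcal N'$ contains a terminal used by $\mathcal N$.

When networks are glued at terminals, replacement preserves connectivity and parity, and hence the existence of an Euler path.

**Lemma 1.** *(a) Given an even set of vertices of a connected graph, one can take each edge once or twice so that exactly those vertices are odd. (b) A network anchored at $q$ terminals can be regrouped into a replacement with at most $3q$ legs, with the same length and the same point set.*

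**Proof:** (a) Pair the vertices by paths. Take once the edges used an odd number of times, and take the others twice.

(b) A component with $q'$ terminals splits into $j\le\max(1,q'/2)$ trails that end at terminals. Connect the trails by $j-1$ new nodes at shared vertices, and cut once more at each terminal. This leaves at most $3j-2+q'\le3q'$ legs. ∎

**Planar graph tools:** We use three published results. Each construction takes polynomial time.

- *Separation* [20]. From a planar graph with $v$ vertices one can delete $O(v/\sqrt B)$ vertices so that each remaining component has at most $B$ vertices.
- *Subset spanner* [13]. Let $X$ be a vertex set in a connected planar graph with nonnegative edge lengths. Some subgraph preserves all distances within $X$ up to a factor $1+\epsilon$ and has length at most $c(\epsilon)$ times that of a minimum Steiner tree of $X$.
- *Contraction* [14], [21]. For any integer $f\ge2$, the edges of a planar graph can be partitioned into $f$ classes so that contracting any one class leaves treewidth $O(f)$.

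## III. Sensory Coverage by Short Networks

In this section $\kappa,\delta,q,\Lambda\ge1$ and $\eta>0$ are constants, and $O(\cdot)$ may depend on them. Here, as before, $0<\delta\le 1$; the condition $\ge 1$ refers to $\Lambda$.

**Problem #2:** The input is a set $\mathcal T$ of targets, a set $N$ of at most $q$ terminals at mutual free-space distance at most $\Lambda r$, and a budget $0<\ell\le\Lambda r$. Produce a list of networks anchored at $N$ that observe $\mathcal T$ at range $r'$. For every anchored network $\mathcal N$ with $|\mathcal N|\le\ell$ that observes $\mathcal T$ at range $r$, the list must contain a replacement of length at most $|\mathcal N|+\eta\ell$.

Intersect $F$ with a generic square of side $O(r)$ that contains every point within $(\Lambda+1)r$ of $N$. Let $P$ be the component containing $N$. It contains every such $\mathcal N$ together with its lines of sight of length at most $r$, and it has $h=O(1)$ holes. We work inside $P$. If a target lies outside $P$, the empty list suffices.

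**Cells and doors:** Lay down a square grid of side

$$g=\ell\cdot\min\Big\{\frac{\delta}{2\Lambda},\ \frac{\eta}{32(h+1)}\Big\}.$$

Only $O(1)$ squares lie within distance $\ell$ of $N$, and we use only these. For each hole interior to a square, draw two vertical *slits*. One runs upward from a point just beside its top vertex, and the other downward from a point just beside its bottom vertex. Each stops at the first obstacle or grid line.

The grid and slits divide the free space in these squares into *cells* of Euclidean diameter at most $\delta r$. Any nonempty set of holes interior to a square is joined to the remaining boundary by two different slits, from its highest and lowest members. Hence each cell is a simple polygon.

Edges of this subdivision that are not on $\partial P$ are *doors*. We place the grid and slits generically. In particular, no door endpoint lies on a window or is a vertex of $P$.

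**Pockets:** A *pocket of $t$* in a cell $Q$ is the closed part of $Q$ on the lit side of a chord of $Q$ that lies in a window of $t$. Pockets have two basic properties.

- **(P1)** A shortest path in $Q$ between two points outside a pocket avoids the pocket. This holds because the dark side is convex at both ends of the chord.
- **(P2)** If $Q$ meets $V_r(t)$, then any path in $Q$ from outside a pocket of $t$ to inside it observes $t$ at range $r'$. Indeed, it meets the chord, which sees $t$ from distance at most $r+\delta r$.

Property (P2) is the reason for the range margin.

**Sealed targets:** Consider a network with $O(1)$ legs, each assigned to a cell containing it, and with some nodes designated *primary*. Cells with legs are *active*. A door of an active cell is *blind* if it is a chord of $P$ that cuts off a hole-free polygon containing no active cell. Otherwise the door is *open*.

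The *marked points* of an active cell $Q$ are the primary nodes of its legs, the endpoints of its open doors, and one fixed point of $\partial Q$ that lies on no window. A target $t$ is *sealed in $Q$* if $\mathrm{Vis}(t)$ meets no other active cell and some pocket of $t$ contains $\mathrm{Vis}(t)\cap Q$ but no marked point. This pocket is unique, since its complement is the component of $Q\setminus\mathrm{Vis}(t)$ that contains the marked points.

The next three lemmas are proved in Appendix A. The first two deal with unsealed targets and the third with sealed ones.

**Lemma 2.** *An active cell $Q$ has $O(1)$ marked points. If some pocket of $t$ in $Q$ contains none of them, then $t$ is sealed in $Q$.*

**Lemma 3.** *Let $\sigma$ be a path in $Q$, and consider finitely many pockets whose chords meet $\sigma$. Suppose that one point lies in none of the pockets, and another lies in all of them but on none of their chords. For $0<\alpha\le\frac12$, there are at most $4\lceil2\pi/\alpha\rceil$ points such that every pocket contains one of them and their distances in $Q$ to $\sigma$ sum to at most $8\alpha|\sigma|$.*

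**Lemma 4.** *Let $\Pi_1,\dots,\Pi_J$ be pockets in $Q$, none containing another, that avoid a point $o\in\partial Q$. Number them in the order in which their boundary arcs begin, starting from $o$. Any inclusion-minimal point set that meets every pocket can be numbered $x_1,\dots,x_k$ so that:*

*(a) $\{1,\dots,J\}$ splits into consecutive intervals $I_1,\dots,I_k$ with $x_a\in\Pi_j$ for all $j\in I_a$;*

*(b) for $a<b<c<d$, the shortest paths in $Q$ from $x_a$ to $x_c$ and from $x_b$ to $x_d$ intersect.*

**Candidate points:** Let $\mu=\eta\ell/(C_0n)$, where $C_0$ is a large constant. Form the arrangement of the lines supporting edges of $P$, doors and windows, together with a grid of side $\mu$. Its vertices in the cells, and the terminals, are the *candidates*. There are polynomially many.

To *snap* a point, move it to a vertex of the smallest closed face of the arrangement that contains it. The point moves at most $\sqrt2\mu$ and stays in every cell and pocket that contained it.

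**Routing within a cell:** Suppose the endpoints of $k$ legs in $Q$ are given, along with pockets as in Lemma 4. We route the legs one after another by dynamic programming.

A state consists of the current leg, the current candidate, and a set $I\subseteq\{1,\dots,J\}$ that is a union of at most $k+1$ intervals. Initially $I$ is empty. A move follows a shortest path in $Q$ to a candidate $y$, and may add to $I$ indices of pockets containing $y$. From the end of a leg one may jump at no cost to the start of the next. At the end, $I$ must contain all indices. For constant $k$, this is a shortest path computation in a graph of polynomial size.

> **Algorithm 1: Short Cover**
>
> 1. Let $K=(n+3q)(m+1)$. Try the $K$ translates of a generic grid by $(jg/K,jg/K)$, $0\le j<K$.
> 2. Enumerate all *plans*. A plan is a multigraph anchored at $N$ with at most $C_1$ edges, for a large constant $C_1$. Its nodes lie at candidates, some are declared primary, and each edge is assigned a cell containing its ends.
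> 3. In each active cell, find the inclusion-minimal pockets of the sealed targets and route the legs by the dynamic program.
> 4. List the resulting network if it observes $\mathcal T$ at range $r'$.

**Path length approximation bound:**

**Proposition 5.** *Algorithm 1 solves Problem #2 in polynomial time.*

**Proof:** There are polynomially many plans, and line 4 ensures feasibility. Given $\mathcal N$, we construct a plan that yields the required replacement.

*Step 1: few legs, each in one cell.* Apply Lemma 1(b), choose one observation point per target, and shorten each leg between consecutive nodes and observation points. The network now has at most $K$ segments. Over all $K$ grids, a segment of length $a$ meets at most $2(aK/g+1)$ grid lines. Some grid therefore has at most $2\ell/g+2=O(1)$ incidences between segments and lines. Cutting there leaves $O(1)$ legs, each within one square.

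Next, sever the legs wherever they pass between cells across a slit. For each slit involved, add a copy of it to each of its two cells. By Lemma 1(a), we can make every vertex of each copy even except possibly its lower end. Identify the two lower ends. The resulting node is even, because each cut created one loose end on each side. The added length is at most $8hg\le\eta\ell/4$.

Apply Lemma 1(b) within each cell, anchoring at the earlier nodes and the lower slit ends. Snap the nonterminal nodes by extending their legs. There are now $O(1)$ legs. Declare all current nodes primary. This fixes the active cells, marked points and sealed targets for the rest of the proof.

*Step 2: unsealed targets.* Let $t$ be unsealed, and let a leg $\sigma$ in a cell $Q$ meet $V_r(t)$. If a primary node of $Q$ sees $t$, that node observes $t$ at range $r'$.

Otherwise follow $\sigma$ from its initial node $p$ to the first point that sees $t$. This point lies on the chord of a pocket $\Pi$ of $t$ with $p\notin\Pi$. By Lemma 2, $\Pi$ contains a marked point $z$. It is not on the chord, because the primary nodes do not see $t$ and the other marked points lie on no window.

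Group these pockets by the $O(1)$ pairs $(\sigma,z)$ and apply Lemma 3 to each group. Snap the resulting points, extend $\sigma$ by round trips to them, and make them nodes. For a small enough constant $\alpha$, this adds $O(1)$ nodes and costs at most $\eta\ell/4$, apart from snapping. By (P2), every unsealed target is observed at range $r'$ by *any* network that retains the present nodes and connects, within each cell, the nodes now connected within that cell.

*Step 3: sealed targets.* Fix an active cell $Q$. Its legs meet every pocket of a target sealed in $Q$, since that target can be observed nowhere else on the network. By snapping detours, make the legs pass through a candidate in each such pocket. Choose a minimal set $X$ of these candidates that meets all the minimal pockets, and number it by Lemma 4.

Treat each point of $X$ as a degree-two vertex on one leg. Replace the portions between consecutive nodes and vertices by shortest paths in $Q$. Call a portion *inner* if both its ends are in $X$.

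Suppose two inner portions $x_ax_c$ and $x_bx_d$ interleave, so that $a<b<c<d$. By Lemma 4(b), they meet at a point $y$. There are two cases.

- If they lie in different components of the network within $Q$, make $y$ a common node and snap it. This merges components, so it happens $O(1)$ times.
- If they lie in the same component, one of the reconnections $\{x_ax_b,x_cx_d\}$ and $\{x_ax_d,x_bx_c\}$ keeps that component connected. Use it. Degrees are unchanged, and the triangle inequality through $y$ shows that length does not increase.

To see that this process stops, draw $X$ in order on a circle and draw the inner portions as straight chords. Each operation strictly decreases the total chord length, which has finitely many possible values.

At the end $Q$ has $k=O(1)$ legs, and no inner portions interleave. Traverse the legs in sequence and stop at any moment. Partition $X$ by legs, splitting the current leg into its visited and unvisited parts. This gives at most $k+1$ blocks, each connected by noncrossing chords. The sequence of block labels along $x_1,x_2,\dots$ thus has no subsequence $ABAB$, so it has at most $2k+1$ runs. By Lemma 4(a), the visited points correspond to at most $k+1$ intervals of pockets. The routing is therefore available to the dynamic program.

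*Conclusion.* Take the final multigraph as the plan. Its size is bounded by a constant independent of $C_0$, and this constant is $C_1$. Every operation preserved the replacement conditions. All snapping costs $O(n\mu)$, which is at most $\eta\ell/4$ for large $C_0$. Hence the computed routing has length at most $|\mathcal N|+\eta\ell$.

It observes the unsealed targets by Step 2. For a target sealed in $Q$, some leg enters its pocket and is connected within $Q$ to a primary node, which lies outside the pocket. Property (P2) applies, so the network passes line 4. ∎

## IV. Sensory Coverage in Large Environments with Path Length Bound

This section shows how to improve a given path. Let $\Gamma$ be a path from $S$ to $V_r(T_n)$, of length $L>0$, that observes all targets at range $r'$. We may assume it has $O(nm)$ segments, by shortening it between observation points. Let $\epsilon$ be small. Constants $B$ and $\Lambda$, depending only on $\epsilon$, are chosen below. Put

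$$\lambda=\max\{r,\ \epsilon L/(\Lambda n)\}.$$

**Planar roadmap:** Overlay the lines supporting the edges of $F$ with a grid of side $\epsilon L/n$ that covers the disc of radius $L$ about $S$. For each free face in this grid and each target $t$, choose a *sample* of $V_r(t)$ in that face if there is one. Draw:

- the path $\Gamma$;
- all free segments of length at most $2L$ between samples, obstacle vertices and $S$;
- the segments from each target to its samples, and to one point of $\Gamma$ that observes it at range $r'$.

Insert vertices at crossings and subdivide edges to length at most $\lambda$. Split vertices using zero-length edges so that all degrees are at most three. The result is a plane graph $G$ of polynomial size.

Let $A_t$ be the subgraph formed by the segments from $t$ to its samples. It is connected, lies in $V_r(t)$, and has diameter at most $2r$. We try as the end vertex $E$ every sample of $T_n$ within roadmap distance $2L$ of $S$. If $E$ and $S$ have the same position, we use distinct copies of that vertex.

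**Spanner and forest:** Take a subset spanner for $E$ and the vertices of $\Gamma$, add $\Gamma$, and let $H$ be the component containing $\Gamma$. Then $|H|\le cL$, where $c$ depends only on $\epsilon$. Delete from $G$ all vertices farther than $(3+1/\epsilon)\lambda$ from $H$. All the drawn lines of sight survive.

Take a rooted spanning tree of $H$ and repeatedly detach a minimal descendant subtree of length at least $\lambda$. Cut one more edge if needed to separate $S$ from $E$. This partitions the vertices of $H$ into $k\le2+cL/\lambda$ subtrees, called *cores*, each of length at most $6\lambda$.

Choose a root in each core, with $S$ and $E$ among the roots. Attach all other vertices along shortest paths to $H$. In the resulting spanning forest, the *root path* from any vertex to its root has length at most $R=(9+1/\epsilon)\lambda$. Add a zero-length loop at every vertex.

**Pieces and fences:** The following lemma is proved in Appendix B.

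**Lemma 6.** *In polynomial time one can cover $G$ by $s\le3k$ subgraphs $G_j$, called pieces, and choose fences $Z_j\subseteq G_j$, with these properties.*

1. *$G_j$ contains the root path of each of its vertices. Its set $N_j$ of at most $2B$ roots is connected by at most $B$ edges and $2B$ root paths.*
2. *$Z_j$ is a union of at most $4B$ root paths, called fence paths. There are $O(k/\sqrt B)$ fence paths over all $j$.*
3. *Every vertex of $G_j$ that also belongs to another piece lies in $Z_j$.*
4. *The incidence graph between roots and pieces is planar.*

*If $3k\le B$, there is one piece and no fence.*

Take $B\ge12$. If $3k>B$, then $k\le2cL/\lambda$. We can therefore choose $B$ so that, in all cases,

$$R\cdot(\text{number of fence paths})\le\epsilon L. \tag{1}$$

Assign each target to a piece that contains it, and let $\mathcal T_j$ be the targets of $G_j$. Let $Y_j$ be the union of $Z_j$, the cores of the roots $N_j$, and the connecting edges and root paths of property 1. It is connected and has length at most $8BR$. Setting $\Lambda=16B(9+1/\epsilon)$ gives $2|Y_j|\le\Lambda\lambda$.

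The graph $Y_j$ observes $\mathcal T_j$ at range $r'$. To see this, follow the line of sight from $t\in\mathcal T_j$ to $\Gamma$. Either it meets $Z_j$, or it stays in $G_j$ and ends in one of those cores.

**Lists of networks:** Put $\ell=\min\{\Lambda\lambda,2L\}$. Either $s=1$ or $s\lambda\le6cL$. Hence there is a constant $\eta>0$, depending only on $\epsilon$, with $s\eta\ell\le\epsilon L$. Build a list for each piece as follows.

- If $\lambda=r$, run Algorithm 1 on $\mathcal T_j$, $N_j$ and $\ell$.
- If $\lambda>r$, list all networks anchored at $N_j$ that consist of at most $6B$ shortest paths between vertices of $G$. Add to each a round trip from its nearest node to every target of $\mathcal T_j$. Keep the empty network only if $\mathcal T_j$ is empty.
- In either case, for each even subset of $N_j$, add the network obtained from $Y_j$ by Lemma 1(a).

**Assembly:** We wish to choose one network per piece so that, glued at roots, they have an Euler path from $S$ to $E$. We first pay for a few pieces in order to reduce the treewidth.

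If $s=1$, nothing is needed. Otherwise partition the at most $2Bs$ edges of the incidence graph into $f$ classes by the contraction theorem. Call a piece *prepaid* if it meets an edge of the smallest class. For a large constant $f$,

$$\sum_{j\ \text{prepaid}}2|Y_j|\le(2Bs/f)\Lambda\lambda\le\epsilon L. \tag{2}$$

Contract all incidence edges at prepaid pieces. The roots are now grouped into *clusters*, possibly singletons, and the incidence graph has bounded treewidth. A cluster is *required* if it contains $S$, $E$, or a prepaid piece that has targets.

Choose a network for each remaining piece, minimizing total length, subject to two conditions after the roots in each cluster are identified. The chosen networks and the required clusters must form a connected multigraph. Its odd nodes must be the clusters of $S$ and $E$, or there must be none if these clusters coincide.

This minimization takes polynomial time. In a tree decomposition, replace each piece by its at most $2B$ neighboring clusters. The width remains bounded, and the clusters of each piece share a bag. The usual dynamic program then records which clusters of a bag are used, their parities, and their partition into components.

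Finally, consider each cluster used. The graphs $Y_j$ of its prepaid pieces form a connected graph containing its roots, unless it is a single root with no prepaid piece. An even number of these roots have the wrong parity. Add this graph using Lemma 1(a). The result has an Euler path from $S$ to $E$, and it observes every target at range $r'$.

> **Algorithm 2: Improve Cover**
>
> 1. Build the roadmap from $\Gamma$.
> 2. For each end vertex $E$, compute the spanner, forest, pieces and fences.
> 3. Build the lists and assemble an Euler path.
> 4. Return the shortest of these paths and $\Gamma$.

**Path length approximation bound:**

**Proposition 7.** *For fixed $\kappa,\epsilon,\delta$, Algorithm 2 runs in polynomial time. It returns a path that observes all targets at range $r'$ and has length at most $l_{opt}+C\epsilon L$, where $C$ is an absolute constant.*

**Proof:** Only the length bound remains to be shown. We may assume $l_{opt}\le L$. Below, $O(\epsilon)$ hides absolute constants.

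*A walk near $H$.* Move each observation point of an optimal path, including its end point, to the sample in its face. This gives a walk in the original roadmap of length $l_{opt}+O(\epsilon)L$ that meets every $A_t$. Consider its end vertex $E$.

Each sample is within $r+r'\le3\lambda$ of $\Gamma$. If a portion between consecutive observation points has length $a>\lambda/\epsilon$, reroute it through $H$, at length at most

$$6\lambda+(1+\epsilon)(a+6\lambda)=(1+O(\epsilon))a.$$

The walk now stays within $(3+1/\epsilon)\lambda$ of $H$, so it survives the deletion of vertices.

For each fence path that meets some $A_t$, add a round trip of length at most $4r$ within $A_t$ to touch that fence path. By (1), the resulting walk $\sigma$ has length $l_{opt}+O(\epsilon)L$.

*Splitting among pieces.* Allot each edge traversal of $\sigma$ to a piece containing the edge. Form $\mathcal N_j$ from the traversals allotted to $G_j$ and all fence paths of $Z_j$ touched by $\sigma$, together with the loops at their roots. These fence paths form trees containing roots. By Lemma 1(a), take their edges once or twice so that all their nonroot vertices are even in $\mathcal N_j$.

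Every maximal subwalk allotted to $G_j$ has its ends in $Z_j\cup\{S,E\}$. So $\mathcal N_j$ is anchored at $N_j$. By (1), for small $\epsilon$,

$$\sum_j|\mathcal N_j|\le l_{opt}+O(\epsilon)L\le2L .$$

The network $\mathcal N_j$ observes each $t\in\mathcal T_j$ at range $r$. If $A_t$ meets $Z_j$, it meets a touched fence path. Otherwise $A_t$ lies in $G_j$ and meets no other piece, so the visit of $\sigma$ to $A_t$ belongs to $\mathcal N_j$.

The networks remain connected when glued only at roots. Indeed, if a vertex of $\sigma$ lies in several pieces, then each of their networks joins it to the same root. Also, every added edge has both ends in one tree of the forest. Summing degrees over each tree shows that the odd roots of the glued network are exactly $S$ and $E$.

*Replacement.* There are three cases for $\mathcal N_j$.

- If $|\mathcal N_j|>\Lambda\lambda$, a shorter replacement comes from $Y_j$.
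- If $|\mathcal N_j|\le\ell$ and $\lambda=r$, Proposition 5 gives a replacement at extra cost at most $\eta\ell$.
- If $|\mathcal N_j|\le\ell$ and $\lambda>r$, Lemma 1(b) gives a listed replacement at extra cost at most $2(\ell+r)\le4\epsilon L/n$ per target.

The total extra cost is at most $4\epsilon L$. Discard the replacements of the prepaid pieces and identify their roots. This preserves connectivity and parity, and it reaches all required clusters. It is thus a feasible choice in the assembly step. Inequality (2) completes the bound. ∎

**Theorem 8.** *Fix $\kappa$ and $\epsilon,\delta\in(0,1]$. Let the targets be in general position, and let every disc of radius $r$ meet at most $\kappa$ obstacles. In time polynomial in $n+m$, one can compute a path from $T_1$ to $V_r(T_n)$ that observes every target at range $(1+\delta)r$ and has length at most $(1+\epsilon)\,l_{opt}(r)$. The same holds for closed tours through $T_1$.*

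**Proof:** Start with a shortest round trip from $S$ to each viewing region, followed by a shortest path to $V_r(T_n)$. This has length at most $2n\,l_{opt}$, and if that length is zero we are done.

Apply Algorithm 2 repeatedly, with its accuracy set so that length $L$ becomes at most $l_{opt}+\epsilon L/4$. After $j$ rounds the length is at most

$$\frac{l_{opt}}{1-\epsilon/4}+4^{-j}\,2n\,l_{opt}.$$

Thus $O(\log(n/\epsilon))$ rounds suffice. For closed tours, omit the last part of the initial path and take $E$ to be a copy of $S$. ∎

**Remark:** If $r$ exceeds the diameter of $F$, the margin has no effect. Theorem 8 then gives a $(1+\epsilon)$-approximation for unlimited range and any number of targets in a polygon with a fixed number of holes.

## V. Necessity of the Range Margin and the Obstacle Bound

**Theorem 9.** *There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate Problem #1, at its exact range $r$, within a factor $1+\epsilon_0$. This holds even when $F$ is a simple polygon.*

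**Proof:** We reduce from minimum vertex cover in cubic graphs, which is APX-hard [22]. Discard $K_4$ components and 3-color the graph by Brooks' theorem. Let it have $\nu$ vertices, with $\nu$ large. Its minimum cover has size $\tau\ge\nu/2$.

*An ideal instance.* The *floor* is the chain $(-9,3),(-5,0),(0,0),(4,3)$. Divide each of its three sides into $3\nu$ *gaps* of length $s=5/(3\nu)$, with division points $b_0,\dots,b_{9\nu}$.

Give each vertex $v$ of color $i$ its own gap in the middle third of side $i$. Place $p_v$ at perpendicular height $\theta s$ above the midpoint of that gap, where $\theta=10^{-3}$. For an edge $uv$, let $R_{uv}$ be the half-strip with base $p_up_v$ that extends upward, perpendicular to its base.

The ideal task is to travel from $b_0$ to $b_{9\nu}$ while visiting every $b_j$ and every $R_{uv}$. Put $e_0=s(\sqrt{1+4\theta^2}-1)$, so that $\theta^2s\le e_0\le2\theta^2s$. We claim that the optimum is

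$$15+e_0\tau. \tag{3}$$

Following the floor, with detours through $p_v$ for the vertices of a minimum cover, attains (3).

For the lower bound, write a point of $R_{uv}$ as $y=(1-a)p_u+ap_v+\xi w$, where $w$ is the unit direction of the strip. Measure height above the line of any one side of the floor. Both corners have height at least $\theta s$. At least one has height at least 1, because $u$ and $v$ have different colors. The base has slope in $[-3/4,3/4]$, so height increases along $w$ at rate at least $7/25$.

Hence $y$ has height at least $\theta s$, and at least $\min(a,1-a)+7\xi/25$. Since $|p_up_v|\le13$, we obtain:

$(*)$ If $R_{uv}$ comes within distance $d$ of a floor point, then $p_u$ or $p_v$ is within $14d$ of that point.

Cut a feasible path at one visit to each $b_j$, including its two ends. This gives $9\nu$ hops, each of length $s+e$ for some $e\ge0$. We show that the edges whose strips meet a hop can be covered by at most $e/e_0$ vertices.

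Suppose $e\ge200e_0$. By $(*)$, the vertices $v$ with $p_v$ within $14(s+e)$ of the start of the hop suffice. The points $p_v$ lie on three lines with spacing at least $s$. So their number is at most $87(1+e/s)\le e/e_0$.

Suppose $e<200e_0$. Then the hop joins the ends of one gap and stays within $0.015s$ of it. By $(*)$, any strip it meets has a corner within $0.21s$ of the gap. That corner must be the gap's own point $p_v$, so one vertex suffices. If the hop meets any strip, it reaches height $\theta s$, and thus $e\ge e_0$.

Summing over the hops proves (3).

*Realization in a simple polygon.* Let $\beta=\nu^{-2}$ and $r=\nu^5$. Extend the outer sides of the floor to a ceiling at height $r/2$. At each $b_j$, cut a bent niche of diameter $\beta$ containing a target visible only from within the niche. The first and last of these targets are $T_1$ and $T_n$.

For each edge $uv$, choose a unit vector within angle $\beta$ of the direction of $R_{uv}$. Choose these vectors at least $\beta/(4\nu)$ apart in angle. Place a target $t_{uv}$ at distance $r$ from the midpoint of $p_up_v$ in the chosen direction. It lies above the ceiling.

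Enclose $t_{uv}$ in a triangular spike with apex just behind it. The mouth of the spike is the part of the ceiling between the rays from $t_{uv}$ to $p_u$ and $p_v$. The spikes have width $O(1)$ and are $\Omega(r\beta/\nu)$ apart, so the polygon is simple.

Within distance 100 of the origin, $V_r(t_{uv})$ and $R_{uv}$ are each within $O(\beta)$ of the other. This remains true after a small perturbation to general position with rational coordinates of polynomial size. Short real and ideal solutions therefore convert into each other at cost $O(\beta)$ per target, and

$$l_{opt}=15+e_0\tau+O(1/\nu).$$

Since $e_0\tau\ge5\theta^2/6$, a $(1+\epsilon_0)$-approximate path yields a vertex cover of size $(1+O(\epsilon_0)+o(1))\tau$. This is NP-hard for small enough $\epsilon_0$. ∎

The next statement adapts the set cover idea used for unlimited visibility in [5], [8]. We include it to complete the picture.

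**Proposition 10.** *Let $\kappa$ be unrestricted and let $C$ be any constant. Unless P = NP, no polynomial time algorithm always finds a coverage path of length at most $C\,l_{opt}(r)$, even if that path may use unlimited range.*

**Proof:** Take a set cover instance with $U$ elements and $M$ sets. Join the origin by a spoke to each point $q_j=(1,j/M)$. Put a target $t_i$ at $(20M,-20M+i/(2MU))$, and join it to $q_j$ whenever set $j$ contains element $i$. Segments leaving different points $q_j$ do not meet in their first halves.

Thicken all segments generically into corridors of sufficiently small inverse-polynomial width. Then $t_i$ is visible only near its own segments. Put the first and last targets near the origin, and let $r$ exceed the diameter.

A cover with $k$ sets gives a path of length at most $3k$. Conversely, a path of length $L\le3M$ can see $t_i$ only by traversing nearly all of the spoke of a set containing $i$. It therefore gives a cover of size at most $2L$. If $L>3M$, the trivial cover does so. The algorithm would approximate set cover within $6C$, which is NP-hard [23]. ∎

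## VI. Conclusion

When boundedly many obstacles meet each sensing disc and the targets are in general position, any fixed range margin permits coverage paths arbitrarily close to optimal in polynomial time. Narrow viewing regions and detailed outlines do not affect the guarantee. Removing the margin makes the $S$-to-$T$ problem APX-hard already in a simple polygon.

The degree of the running time polynomial depends on $\kappa$, $\epsilon$ and $\delta$ and is large. The algorithm has not been implemented and is not proposed as a practical planner. We leave open whether the degree can be made independent of these parameters. We also leave open the case of closed tours in simple polygons at exact range, which Theorem 9 does not cover.

## Appendix A: Proofs of the Pocket Lemmas

### Proof of Lemma 2

Only $O(h+1)$ doors of $Q$ have an endpoint in the interior of $P$, since such an endpoint is a grid vertex or a slit end. The other doors are disjoint chords of $P$. Say there are $d$ of them, and cut $P$ along them all. The Euler characteristics $\chi$ of the resulting parts sum to $1-h+d$.

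Let $d_0$ count the doors that have the part containing $Q$ on both sides. For each other part $D$, let $\deg D\ge1$ count its doors. Then $d=d_0+\sum_D\deg D$. The part containing $Q$ has $\chi\le1$, so

$$d_0+\sum_D(\deg D-\chi(D))\le h.$$

A summand is zero for a hole-free part with one door, and is at least $\frac12\deg D$ otherwise. Thus all but $2h$ of these doors cut off hole-free polygons. These polygons are disjoint, so only $O(1)$ contain active cells. This bounds the number of open doors and marked points.

Now let a pocket $\Pi$ of $t$ contain no marked point. By (P1), it meets no open door. Let $\widehat Q$ be the simple polygon consisting of $Q$ and the parts behind its blind doors. Extend the chord of $\Pi$ along its window to a chord of $\widehat Q$, and let $\widehat\Pi$ be its lit side.

Then $\widehat\Pi\cap Q=\Pi$, and the relative boundary of $\widehat\Pi$ in $P$ is just this chord. The set $\mathrm{Vis}(t)$ is connected and, near the chord, lies only on the lit side. Hence $\mathrm{Vis}(t)\subseteq\widehat\Pi$. Other active cells meet $\widehat Q$ only in open doors, so $t$ is sealed. ∎

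### Proof of Lemma 3

Keep only the inclusion-minimal pockets. If two of their chords did not cross at an interior point, the pockets would be nested, would meet only along their chords, or would cover $Q$. Minimality and the hypotheses exclude these cases. So the chords cross pairwise.

Let $U$ be the union of the chords. Associate with each pocket the closed half-plane on the lit side of its chord. Since the chords cross pairwise, a point of $U$ lies in a pocket exactly when it lies in the corresponding half-plane.

Take a minimal set $X\subseteq\sigma\cap U$ meeting all pockets. It suffices to find a small set $W\subseteq U$, close to $\sigma$, whose convex hull contains $X$.

Each $x\in X$ has a *private* pocket that contains no other point of $X$. Thus $x$ is the unique extreme point of $X$ in the direction of the inward normal of that half-plane. Divide these normals among $\lceil2\pi/\alpha\rceil$ angular intervals of width at most $\alpha$, and group the points accordingly. Put groups of at most two points into $W$.

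For a larger group, rotate so that the middle of its interval points upward. Its points $x_1,\dots,x_k$ lie from left to right on the upper hull of $X$. Their private chords $c_1,\dots,c_k$ have decreasing slopes in $[-\alpha,\alpha]$.

For $1<i<k$, the point $x_i$ is on or above the line of $c_i$, and below the lines of $c_1$ and $c_k$. It therefore lies in the triangle formed by these three chords. The boundary of that triangle lies in $Q$, so the whole triangle does. Move $x_i$ vertically upward in the triangle to a point $w_i\in c_1\cup c_k$.

The point $x_1$ is on or above the line of $c_1$ and below that of $c_i$. The slope bounds give

$$|x_iw_i|\le2\alpha|x_1x_k|.$$

Put into $W$ the points $x_1$ and $x_k$, the rightmost $w_i$ on $c_1$, and the leftmost $w_i$ on $c_k$, when these exist. A point $x_j$ with $w_j\in c_1$ lies above the segment $x_1x_k$ and below the segment from $x_1$ to the retained point on $c_1$. So it is in the convex hull of $W$. The case $w_j\in c_k$ is symmetric.

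Over all groups, the lengths $|x_1x_k|$ sum to at most the perimeter of the convex hull of $X$, which is at most $2|\sigma|$. Each group contributes at most two moved points. The total distance is thus at most $8\alpha|\sigma|$. ∎

### Proof of Lemma 4

Let $\Pi_i$ have chord $c_i$ and boundary arc $[a_i,b_i]$. Nested arcs give nested pockets, so both $a_i$ and $b_i$ increase strictly. We first show that, for $i<j<l$,

$$\Pi_i\cap\Pi_l\subseteq\Pi_j\quad\text{or}\quad\Pi_j\subseteq\Pi_i\cup\Pi_l. \tag{4}$$

If $b_i\le a_l$, the intersection is empty or is a boundary point lying in $\Pi_j$. Otherwise $c_i$ and $c_l$ cross and divide $Q$ into four parts. The chord $c_j$ runs from $\Pi_i\setminus\Pi_l$ to $\Pi_l\setminus\Pi_i$ and crosses each of the two chords once. So it avoids the interior of one of the other two parts. If that part is $\Pi_i\cap\Pi_l$, it lies in $\Pi_j$ because it contains $a_l$. If it is the part containing $o$, it lies outside $\Pi_j$. This proves (4).

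*(a)* By minimality, each point $x_a$ has a private pocket $\Pi_{i_a}$. Number the points so that $i_1<\dots<i_k$.

If $j>i_a$ and $\Pi_j$ contains some $x_b$ with $b<a$, then it contains $x_a$. Otherwise the indices $i_b<i_a<j$ violate (4). The symmetric statement also holds. Hence pockets before $i_1$ contain $x_1$, pockets after $i_k$ contain $x_k$, and pockets between $i_a$ and $i_{a+1}$ contain $x_a$ or $x_{a+1}$.

Suppose $i_a<j<j'<i_{a+1}$ with $x_a\notin\Pi_j$ and $x_{a+1}\notin\Pi_{j'}$. Then $i_a<j<j'$ violate (4). So each intermediate range splits into an initial part served by $x_a$ and a final part served by $x_{a+1}$.

*(b)* Rename the four points $x_1,\dots,x_4$ and their private pockets $\Pi_1,\dots,\Pi_4$. Let $e_j$ be the part of $c_j$ outside the other three pockets. It is nonempty, because by (P1) the shortest path from $o$ to $x_j$ meets it.

Cut the four pockets off $Q$ in order, obtaining $Q_1,\dots,Q_4$, with $Q_0=Q$. We claim that $Q_j$ is a simple polygon whose boundary, read from $o$, meets $e_1,\dots,e_j$ in order and ends with the original arc from $b_j$ to $o$.

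Each earlier pocket meets $c_j$, directed from $a_j$ to $b_j$, in an initial segment, possibly empty. The remainder is a chord of $Q_{j-1}$ that ends at $b_j$ and contains $e_j$. The arc it cuts off lies in $\Pi_j$ and ends at $b_j$. That arc contains neither $o$ nor any of $e_1,\dots,e_{j-1}$. The claim follows by induction.

By (P1), the shortest path from $x_1$ to $x_3$ avoids $\Pi_2\cup\Pi_4$. Since $x_2\notin\Pi_1\cup\Pi_3$, relation (4) gives $\Pi_1\cap\Pi_3\subseteq\Pi_2$. The path therefore contains a subpath in $Q_4$ from $e_1$ to $e_3$. Likewise, the other path contains a subpath in $Q_4$ from $e_2$ to $e_4$. Their ends alternate on $\partial Q_4$, so they intersect. ∎

## Appendix B: Proof of Lemma 6

Contract each tree of the forest to its root. This gives a connected plane multigraph $D$ on $k$ vertices, whose edges are the nonforest edges of $G$. While at least two edges remain and some face has length one or two, delete an edge of that face. The remaining graph $D'$ is connected and has at most $3k$ edges, by Euler's formula.

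The medial graph of $D'$ has a vertex for each edge of $D'$ and an edge for each corner between consecutive edge ends. It is planar and has degree four. By the separation theorem, deleting $O(k/\sqrt B)$ of its edges leaves components of size at most $B$. If $3k\le B$, delete nothing. Color the edges of $D'$ by these components.

The color changes at $O(k/\sqrt B)$ corners, and at most $4B$ of these involve any one color. Restore the deleted edges of $D$ in reverse order. Give an edge of a two-sided face the color of its partner. Give a loop bounding a one-sided face the color of an adjacent edge end. This creates no new color changes and no new incidences between roots and colors.

Let $G_j$ consist of the edges of color $j$ and the root paths of their endpoints. The pieces cover $G$, since every vertex has a loop. Property 1 holds because each color class of $D'$ is connected and has at most $B$ edges.

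For each color change involving $j$, put into $Z_j$ the root path of the vertex at which the end of color $j$ is attached. This gives property 2.

For property 3, consider the edge ends attached to the descendants of a vertex $v$, including $v$ itself. They form an interval in the cyclic order around its root. If $v$ lies in $G_j$ and in another piece, this interval contains color $j$ and another color. It therefore contains an end of color $j$ next to an end of a different color. The corresponding fence path passes through $v$.

For property 4, subdivide every edge of $D'$ and draw the medial edges between the subdivision points. The resulting graph is planar. Contracting each colored medial component exhibits the incidence graph as a minor. ∎
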